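# Bring Any Algorithm: Uniform Stability and Differential Privacy from Fair Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which algorithms can be made differentially private (DP) by output perturbation, with stochastic minimax optimization as the main application. Existing frameworks obtain the necessary stability from strong convexity. We show that stability can be manufactured for *every* algorithm. A *fair flip* deletes or duplicates one data point according to a fair coin. For any algorithm with outputs in the unit ball of a Hilbert space, we construct an adaptive sequence of $\tau$ flips, in expectation, after which the averaged output has sensitivity $O(\log\tau/\sqrt\tau)$ on every pair of neighboring datasets. This is optimal up to the logarithm. Bagging attains the same rate only on average over the data points.

Consequently, any $d$-dimensional estimator that tolerates $\tilde O(d/\varepsilon^2)$ fair flips can be made $(\varepsilon,\delta)$-DP. For minimax problems that are convex in the primal variable, we obtain population risk $\tilde O(\sqrt{v/n}+\sqrt{vd}/(n\varepsilon))$ against any adversary with Rademacher complexity $\sqrt{v/n}$. The adversary need not be concave, finite-dimensional or privately learnable, and the privacy term is tight for $v\le d$. The construction is information-theoretic, and we make no claim of computational efficiency.

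## 1 Introduction

The simplest way to protect a training set is to run a non-private algorithm and add noise to its output. The noise must cover the algorithm's *sensitivity*: the largest change in the output caused by replacing one sample. For most algorithms, the sensitivity is either unknown or large.

Zhang, Thekumparampil, Oh and He [1] identified this as the main obstacle to using off-the-shelf solvers in private minimax optimization. They avoid it by solving strongly-convex–strongly-concave subproblems to very high accuracy, so that the solver inherits the stability of the exact saddle point. The practitioner may bring any solver, but the problem must supply the stability. The method is unavailable when the adversary is not concave, or when the estimator is not the solution of a regularized convex program.

Can stability be supplied from outside, for an arbitrary algorithm, at no more cost than regularization? Bagging comes close. Averaging a bounded algorithm over subsamples of size $m\le n/2$ gives sensitivity $O(\sqrt m/n)$ on average over the deleted point [5, 6]. This is the order achieved by regularization with statistical error $1/\sqrt m$. Privacy, however, needs the worst case, and there bagging gives only $m/n$. With $m/n$, the privacy term in the excess risk becomes $(\sqrt d/(n\varepsilon))^{1/2}$ rather than the optimal $\sqrt d/(n\varepsilon)$.

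We close this gap by letting the resampling adapt to the algorithm and the data, while keeping it unbiased. Our contributions are as follows.

- **Every algorithm can be made uniformly stable** (Theorem 1). With resampling noise of order $1/\sqrt m$, the worst-case sensitivity is $\tilde O(\sqrt m/n)$, in every dimension. No resampling of this kind does better by more than a logarithm, and no data-independent resampling beats order $m/n$.

- **Tolerance to random perturbations implies privacy** (Theorem 3). Known black-box transformations require tolerance to about $d/\varepsilon$ *adversarial* changes [9, 10], which move an average by $d/(n\varepsilon)$. Ours requires tolerance to about $d/\varepsilon^2$ *fair* changes, which move it by $\sqrt d/(n\varepsilon)$.

- **Private minimax optimization needs no structure on the dual side** (Theorem 4). The adversary enters only through the amount by which it can overfit at one fixed primal point. For concave adversaries, the same theorem removes the smoothness assumption and the factor $\kappa^2$ from the strongly-convex–strongly-concave rate of [1].

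**Table 1.** Comparison with earlier guarantees. Logarithms and problem constants are omitted, $\alpha=1/\sqrt n+\sqrt d/(n\varepsilon)$, and $\kappa$ is the condition number.

| Task | Earlier | This paper |
|---|---|---|
| Worst-case sensitivity of an arbitrary algorithm | $m/n$ [5] | $\sqrt m/n$ (tight) |
| Tolerance needed to privatize an estimator | $d/\varepsilon$ adversarial changes [9, 10] | $d/\varepsilon^2$ fair flips |
| Primal risk, adversary of complexity $1\le v\le d$ | $\sqrt{d/n}+d/(n\varepsilon)$ (exponential mechanism with uniform convergence) | $\sqrt v\,\alpha$ |
| Strong gap, $\mu$-strongly-convex–strongly-concave | $\kappa^2\alpha^2/\mu$, smooth losses [1] | $\alpha^2/\mu$, no smoothness |

**Related Works:** Phased output perturbation is due to Feldman, Koren and Talwar [2], and was brought to minimax problems in [1]. Bassily, Guzmán and Menart obtained near-optimal rates for the strong duality gap of convex-concave problems [3, 4]. Our analysis of the phases borrows their idea of first showing that the *expected* output is a good solution. Zhou and Bassily [13] treat worst-group risk over finitely many groups.

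The closest results to Theorem 1 are those of Soloff, Barber and Willett [5, 6], continued by Barber and Samworth [7]. They prove assumption-free stability of ensembles in an average-case sense. On the privacy side, subsample-and-aggregate [8] uses the worst-case bound $m/n$. The robustness-to-privacy transformations [9, 10] are optimal in low dimension, and Asi, Ullman and Zakynthinou [9] ask when a black-box transformation can be optimal in high dimension. Linder, Raskhodnikova, Smith and Steinke [11] privatize *real-valued* black boxes using envelopes over subsets of the data. Chaudhuri, Loh, Pandey and Sarkar [12] reweight influential points in private U-statistics.

Our proof adapts two classical tools. One is the double envelope of Lasry and Lions [14], with the averaging argument used to prove regularity of convex and separately convex envelopes [15]. The other is the passage from second differences to first differences through the inequalities of Landau and Marchaud [16]. What is new is their use on datasets, through a commuting family of moves that never creates a negative multiplicity.

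**Notations:** We write $\|\cdot\|$ for the Hilbert norm and $\mathrm{Proj}$ for the Euclidean projection. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $n$, $d$, $1/\varepsilon$, $\log(1/\delta)$ and the inverse failure probability. We set
$$\alpha_d=\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\varepsilon}.$$
To keep measure theory out of the way, the sample space $\Xi$ is countable and all choices are assumed measurable.

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets of equal size are *neighbors* if one is obtained from the other by replacing one sample. A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$. We take $\varepsilon\in(0,1)$ and $\delta\in(0,1/n]$.

The *sensitivity* of a deterministic map is the largest distance between its values on neighbors. We use three standard facts [17]:

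- Adding $\mathcal N(0,\sigma^2I_d)$ with $\sigma=\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$ to a map of sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP.
- Privacy parameters add under adaptive composition.
- They do not accumulate across mechanisms run on disjoint blocks of the data.

### 2.2 Fair Resampling

We identify a dataset with its multiplicity function. Let $\mathcal W$ be the set of finitely supported maps $w:\Xi\to\{0,1,2,\dots\}$, and let $e_\xi$ be one copy of $\xi$. A *base algorithm* is any map $\mathcal A$ from $\mathcal W$ to a Hilbert space. A randomized algorithm can be replaced by its mean.

**Definition 1.** A *flip* of a point $\xi$ with $w(\xi)\ge1$ replaces $w$ by $w+e_\xi$ or $w-e_\xi$, each with probability $1/2$. A *fair resampling* of $S$ is the result $W$ of a bounded number $N$ of successive flips, starting from $S$. The point to flip next, and the decision to stop, may depend on $S$, on earlier coins and on independent randomness. The resampling has *budget* $\tau$ if $\mathbb E N\le\tau$.

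Like a bootstrap sample, $W$ contains only points of $S$. The rule decides where the noise goes, but it cannot bias the outcome.

**Lemma 1.** Let $W$ be a fair resampling of $S$ with budget $\tau$. Then $\mathbb EW=S$. For every Hilbert-valued $g$ with $\|g\|\le L$,
$$\mathbb E\Big\|\sum_\xi (W-S)(\xi)\,g(\xi)\Big\|^2\le L^2\tau .$$

*Proof.* Both $W$ and the sum are stopped martingales. Each flip adds $\pm g(\xi)$ to the sum, and these increments are orthogonal. ∎

An average over $n$ points is therefore perturbed by $\sqrt\tau/n$. This is the sampling error of $m=n^2/\tau$ observations.

The same holds uniformly over a class of functions. We say that a class $\mathcal F$ of functions $\Xi\to[-B,B]$ has *complexity* $v$ if, for all $k$ and all $\xi_1,\dots,\xi_k$,
$$\mathbb E\sup_{\phi\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_i\phi(\xi_i)\le\sqrt{v/k},$$
where the $\sigma_i$ are independent random signs. A finite class has complexity $2B^2\ln|\mathcal F|$. A binary class has complexity at most $C$ times its VC dimension.

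**Lemma 2.** Let $\mathcal F$ have complexity $v$, let $S$ have $m$ points, and let $W$ be a fair resampling of $S$ with budget $\tau\ge1$. Then
$$\mathbb E\sup_{\phi\in\mathcal F}\sum_\xi (W-S)(\xi)\,\phi(\xi)\le C(B+\sqrt v)\log^2(2m)\sqrt\tau .$$

The proof is in Appendix A.1. Although the flips are adaptive, no sequential complexity appears, because $W$ never leaves the points of $S$.

## 3 Differentially Private Estimation with Arbitrary Algorithms

### 3.1 Uniform Stability for Arbitrary Algorithms

The following is our main result. It assumes nothing about the algorithm except bounded outputs.

**Theorem 1.** Let $\mathcal A$ take values in a ball of radius $r$ in a Hilbert space, and let $\tau\ge1$. One can assign to every dataset $S$ a fair resampling $W_S$ with budget $\tau$ so that the map $\bar{\mathcal A}(S)=\mathbb E\,\mathcal A(W_S)$ has sensitivity at most $r\Delta_\tau$, where
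$$\Delta_\tau=\frac{7\log_2(8\tau)}{\sqrt\tau}.$$

We call $\bar{\mathcal A}$ the *stabilization* of $\mathcal A$.

*Proof Sketch.* Take $r=1$ and introduce an auxiliary vector $\theta$. Two players compete over the payoff $\langle\theta,\mathcal A(w)\rangle$. Each may pay $c=3/\tau$ to flip a point, or pay $\|h\|^2$ to move $\theta$ by a random $\pm h$. The minimizer plays first and the maximizer second. Let $V(w,\theta)$ be the value of this game.

All the moves commute. This forces $V$ to have second differences $O(c)$ in each multiplicity and second derivatives $O(1)$ in $\theta$. We then show that $M(w)=\nabla_\theta V(w,0)$ is a limit of averages of $\mathcal A$ over fair resamplings.

The sensitivity of $M$ is a *mixed* derivative of $V$. It cannot be read off directly, because a point with multiplicity zero cannot be flipped. Interpolation instead gives
$$\|M(w+2je_\xi)-2M(w+je_\xi)+M(w)\|\le 8j\sqrt c\qquad\text{for all } j\ge1 .$$
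Summing over dyadic $j$ bounds $\|M(w+e_\xi)-M(w)\|$, at the price of one logarithm. The full proof is in Appendix A.2. ∎

The rate is optimal up to the logarithm, and adaptivity is necessary.

**Proposition 2.**

(a) Let $n\ge2\sqrt\tau+2$. There is a $[-1,1]$-valued algorithm for which every assignment of fair resamplings with budget $\tau$ has sensitivity at least $1/(2\sqrt\tau+2)$.

(b) Suppose the multiplicities $W_1,\dots,W_n$ of the $n$ positions are drawn independently of the data, with $\mathbb EW_i=1$ and $\sum_i\mathrm{Var}(W_i)\le\tau$. Then some $\{0,1\}$-valued algorithm, averaged over this resampling, has sensitivity at least $n/(n+\tau)$.

*Proof.* (a) Let $\Xi=\{0,1\}$ and $\mathcal A(w)=\mathrm{sign}(w(1)-w(0))$. Choose an integer $k\in[2\sqrt\tau,2\sqrt\tau+2]$ with the parity of $n$. Let $S_\pm$ satisfy $S_\pm(1)-S_\pm(0)=\pm k$. By Lemma 1 and Chebyshev's inequality, resampling alters the sign with probability at most $\tau/k^2\le1/4$. Hence $\bar{\mathcal A}(S_+)-\bar{\mathcal A}(S_-)\ge1$, while $S_+$ and $S_-$ are $k$ replacements apart.

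(b) Some position $i$ has $\mathbb EW_i^2\le1+\tau/n$. By Cauchy–Schwarz, $\Pr[W_i>0]\ge n/(n+\tau)$. Let $\mathcal A$ report whether a marked point is present, and compare datasets with and without that point in position $i$. ∎

**Remark 1.** With $\tau=n^2/m$, Theorem 1 gives $\tilde O(\sqrt m/n)$, whereas part (b) gives $m/(n+m)$. At $\tau=n$, the noise level of the bootstrap, the two are $\tilde O(1/\sqrt n)$ and $1/2$.

### 3.2 Phased Output Perturbation for Arbitrary Estimators

Let $\mathcal X\subset\mathbb R^d$ be closed and convex, and contained in the ball of radius $D$ around a known point $x_0\in\mathcal X$. The noise needed after stabilization is proportional to the radius of the output set. We therefore halve this radius in each phase.

> **Algorithm 1: Phased Output Perturbation with Fair Resampling**
>
> **Input:** datasets $S_1,\dots,S_K$, a base algorithm, budget $\tau$, noise multiplier $\nu$.
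>
> For $k=1,\dots,K$:
> 1. Set $r_k=2^{1-k}D$ and $\mathcal X_k=\{x\in\mathcal X:\|x-x_{k-1}\|\le r_k\}$.
> 2. Let $\mathcal A_k$ be a version of the base algorithm with outputs in $\mathcal X_k$. Let $\bar{\mathcal A}_k$ be its stabilization with budget $\tau$.
> 3. Set $x_k=\mathrm{Proj}_{\mathcal X}\big(\bar{\mathcal A}_k(S_k)+Z_k\big)$, where $Z_k\sim\mathcal N(0,(\nu r_k\Delta_\tau)^2I_d)$.
>
> **Output:** $x_K$.

For an estimator $\mathcal A:\mathcal W\to\mathbb R^d$ and a target $x^\circ$, define
$$\rho_\tau(S,x^\circ)=\sup\ \mathbb E\|\mathcal A(W)-x^\circ\|,$$
where the supremum runs over fair resamplings of $S$ with budget $\tau$.

**Theorem 3.** Run Algorithm 1 with $S_k=S$, $\mathcal A_k=\mathrm{Proj}_{\mathcal X_k}\circ\mathcal A$ and $\nu=(K/\varepsilon)\sqrt{2\ln(1.25K/\delta)}$. Let $\tau$ be the least positive integer with
$$\Delta_\tau\,\nu\big(\sqrt d+\sqrt{2\ln(K/\beta)}\big)\le\tfrac12 ,$$
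so that $\tau=\tilde O(d\log(1/\delta)/\varepsilon^2)$ for polylogarithmic $K$. The algorithm is $(\varepsilon,\delta)$-DP. For every $S$, with probability at least $1-\beta$,
$$\|x_K-x^\circ\|\le K\rho_\tau(S,x^\circ)+2^{-K}D\qquad\text{for all }x^\circ\in\mathcal X .$$

*Proof.* By Theorem 1, each phase is $(\varepsilon/K,\delta/K)$-DP, so composition gives privacy.

By Gaussian concentration, with probability at least $1-\beta$ we have $\|Z_k\|\le r_k/2$ for all $k$. On this event, $\bar x_k=\bar{\mathcal A}_k(S)$ satisfies $\|x_k-\bar x_k\|\le r_k/2$, and so $\bar x_k\in\mathcal X_{k+1}$. Projections are nonexpansive, so
$$\|\bar x_k-x^\circ\|\le\mathbb E\|\mathrm{Proj}_{\mathcal X_k}\mathcal A(W_S)-x^\circ\|\le\rho_\tau(S,x^\circ)+\mathrm{dist}(x^\circ,\mathcal X_k).$$
The last term is zero for $k=1$, and at most $\|\bar x_{k-1}-x^\circ\|$ afterwards. Iterating gives the claim. ∎

**Remark 2.** For the mean of points in the unit ball, Lemma 1 gives $\rho_\tau\le\sqrt\tau/n$. Theorem 3 then recovers the optimal error $\tilde O(\sqrt{d\log(1/\delta)}/(n\varepsilon))$ [18] without looking inside the estimator.

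More generally, suppose that for all $W$,
$$\|\mathcal A(W)-x^\circ\|\le\sup_{\phi\in\mathcal F}\Big|\frac1n\sum_\xi W(\xi)\phi(\xi)-\mathbb E_P\phi\Big| ,$$
as is typical of minimum-distance estimators. Lemma 2, applied to $\mathcal F$ and $-\mathcal F$, then gives private error $\tilde O((B+\sqrt v)\alpha_d)+2^{-K}D$ on i.i.d. samples from $P$. The estimator may be arbitrarily discontinuous.

## 4 Differentially Private Stochastic Minimax Optimization

We now consider
$$\min_{x\in\mathcal X}\ \Phi(x),\qquad\Phi(x)=\sup_{y\in\mathcal Y}F(x,y),\qquad F(x,y)=G(x,y)+\mathbb E_{\xi\sim P}f(x,y;\xi),$$
given $n$ i.i.d. samples from $P$. The term $G$ does not depend on the data and may be zero. We measure the *population primal risk* $\Phi(x)-\inf_{\mathcal X}\Phi$.

**Assumption 1.** The set $\mathcal X$ is as in Section 3.2, and $\mathcal Y$ is an arbitrary nonempty set. The functions $f$ and $G$ are bounded. Each $f(\cdot,y;\xi)$ is convex and $L$-Lipschitz. Each $G(\cdot,y)$ is continuous and $\mu_x$-strongly convex, where $\mu_x\ge0$. The function $\Phi$ is $L_0$-Lipschitz.

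### 4.1 A General Guarantee

Split the data into $K=\lceil2\log_2n\rceil$ disjoint blocks $S_1,\dots,S_K$ of size $m=\lfloor n/K\rfloor\ge1$. For $W\in\mathcal W$, let
$$F_W=G+\frac1m\sum_\xi W(\xi)f(\cdot,\cdot;\xi),\qquad\Phi_W=\sup_{y\in\mathcal Y}F_W(\cdot,y).$$
The base algorithm is any solver whose output $\mathcal A_k(W)\in\mathcal X_k$ satisfies
$$\Phi_W(\mathcal A_k(W))\le\inf_{\mathcal X_k}\Phi_W+\gamma .$$

The only property of the adversary that matters is its *overfitting gain*
$$\omega=\sup_{x\in\mathcal X}\ \sup\ \big(\mathbb E\,\Phi_W(x)-\Phi(x)\big).$$
Here $S\sim P^m$, and the inner supremum runs over all ways of assigning to $S$ a fair resampling $W$ with budget $\tau$. The point $x$ is fixed outside the expectation, so no uniform convergence over $\mathcal X$ is involved.

Write $s=\sqrt{m+\tau}/m$. The next lemma says that a convex player gains little by overfitting, once its decision is averaged. A minimum containing $1/\mu$ is read as its first term when $\mu=0$.

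**Lemma 3.** Let $\mathcal Z$ be a closed convex subset of a ball of radius $r$ in a Hilbert space. Let $\varphi$ be bounded, with each $\varphi(\cdot;\xi)$ convex and $L$-Lipschitz on $\mathcal Z$. Let $\psi$ be bounded, continuous and $\mu$-strongly convex. Draw $S\sim P^m$ and a fair resampling $W$ of $S$ with budget $\tau$. For any function $Z\in\mathcal Z$ of $W$, with mean $\bar z$,
$$\psi(\bar z)+\mathbb E_\xi\varphi(\bar z;\xi)\le\mathbb E\Big[\psi(Z)+\frac1m\sum_\xi W(\xi)\varphi(Z;\xi)\Big]+\min\Big\{Lrs,\frac{L^2s^2}{2\mu}\Big\}.$$

**Theorem 4.** Let Assumption 1 hold. Run Algorithm 1 on the blocks $S_k$ with $\nu=\sqrt{2\ln(1.25/\delta)}/\varepsilon$. With $t=\ln(2K/\beta)$, let $\tau$ be the least positive integer such that
$$\Delta_\tau\Big[\sqrt m\,(1+\sqrt t)+\nu\big(\sqrt d+\sqrt{2t}\big)\Big]\le\tfrac12. \tag{1}$$
Then $s=\tilde O(\alpha_d)$ and the algorithm is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$,
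$$\Phi(x_K)-\inf_{\mathcal X}\Phi\le K(\omega+\gamma)+\min\Big\{2LDs,\frac{KL^2s^2}{2\mu_x}\Big\}+\frac{L_0D}{n^2}.$$

*Proof Sketch.* By Lemma 3, the output of phase $k$, averaged over $S_k$, is nearly optimal for $\Phi$ on $\mathcal X_k$. Stability puts the actual output close to this average, so the average lies in $\mathcal X_{k+1}$. The errors then telescope. Appendix B contains the details. ∎

**Remark 3.** Privacy holds even if the solver fails. For utility, $\gamma$ needs only to be comparable to the final error. In contrast, [1] needs accuracy of order $\delta/n^2$ to guarantee privacy. The corollaries below assume that $\gamma$ is at most the stated rate.

### 4.2 Near-Optimal Rates for Arbitrary Adversaries

**Corollary 5.** Let Assumption 1 hold with $|f|\le B$. Suppose that for each fixed $x$, the class $\{f(x,y;\cdot):y\in\mathcal Y\}$ has complexity $v$. Then, with probability at least $1-\beta$, the primal risk is
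$$\tilde O\big((LD+B+\sqrt v)\,\alpha_d\big)+L_0D/n^2 .$$

*Proof.* Symmetrization bounds the expected supremum of the error of the sample mean over this class by $2\sqrt{v/m}$. Lemma 2 bounds the additional error from resampling by $C(B+\sqrt v)\log^2(2m)\sqrt\tau/m$. Their sum bounds $\omega$, and Theorem 4 applies. ∎

For example, take $f(x,y;\xi)=y(\xi)\,\ell(x;\xi)$ with a convex Lipschitz loss $|\ell|\le B$, where $y$ ranges over a family of groups of VC dimension $k\ge1$. The contraction inequality gives $v\le CB^2k$, so the rate is $\tilde O((LD+B\sqrt k)\alpha_d)$. Privacy thus costs only logarithmic factors whenever $d\le n\varepsilon^2$. This holds even for thresholds on an infinite domain, which cannot be learned privately [19].

The product $\sqrt{vd}$ in the privacy term is necessary.

**Theorem 6.** Let $1\le k\le d$ and $\sqrt{kd}\le n\varepsilon$. There is a problem satisfying Assumption 1 with
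$$|\mathcal Y|\le(2d)^k,\quad B=O(\sqrt{\log (2n)}),\quad L=0,\quad L_0=1,\quad D=\frac{d}{40n\varepsilon},$$
on which every $(\varepsilon,\delta)$-DP algorithm has, for some $P$, expected primal risk at least $\sqrt{kd}/(4000\,n\varepsilon)$.

This instance has $v=\tilde O(k)$, so it matches the privacy term of Corollary 5. If one also insists that $L_0D=O(1)$, it shows tightness only for $d=O(n\varepsilon)$. For $v>d$, the exponential mechanism has the smaller privacy term $d/(n\varepsilon)$.

### 4.3 Convex-Concave and Strongly-Convex–Strongly-Concave Functions

**Corollary 7.** Let Assumption 1 hold. Suppose $\mathcal Y$ is a closed convex subset of a ball of radius $D_y$ in a Hilbert space of any dimension. Suppose $f$ is concave and $L_y$-Lipschitz in $y$, and $G$ is continuous and $\mu_y$-strongly concave in $y$, where $\mu_y\ge0$. Then, with probability at least $1-\beta$, the primal risk is
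$$\tilde O\Big(\min\Big\{LD\alpha_d,\frac{L^2\alpha_d^2}{\mu_x}\Big\}+\min\Big\{L_yD_y\alpha_d,\frac{L_y^2\alpha_d^2}{\mu_y}\Big\}\Big)+\frac{L_0D}{n^2}.$$

*Proof.* Fix $x$. Apply Lemma 3 to $-f(x,\cdot;\xi)$ and $-G(x,\cdot)$, with $Z$ an arbitrarily accurate maximizer of $F_W(x,\cdot)$. This gives $\omega\le\min\{L_yD_ys,L_y^2s^2/(2\mu_y)\}$. Now apply Theorem 4. ∎

When both variables are finite-dimensional, the strong duality gap is the sum of the two players' risks. As in [1], we can run the algorithm once for each player with privacy parameters $(\varepsilon/2,\delta/2)$. In the convex-concave case this recovers the rate of [3].

Now let $f$ itself be $L$-Lipschitz, $\mu_x$-strongly convex and $\mu_y$-strongly concave, with $G=0$. The midpoint inequality for strong convexity bounds the two diameters by $4L/\mu_x$ and $4L/\mu_y$. For any $y_0\in\mathcal Y$, move $\frac{\mu_x}2\|x-x_0\|^2-\frac{\mu_y}2\|y-y_0\|^2$ from $f$ into $G$. What remains of $f$ is convex-concave and $5L$-Lipschitz in each variable. With $\mu=\min\{\mu_x,\mu_y\}$ and $d=\max\{d_x,d_y\}$, Corollary 7 gives the strong gap
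$$\tilde O\Big(\frac{L^2}{\mu n}+\frac{L^2d\log(1/\delta)}{\mu n^2\varepsilon^2}\Big).$$
This is the rate of [1] without the factor $\kappa^2$ and without smoothness. Up to logarithms, it matches the lower bound quoted there when $\mu_x$ and $\mu_y$ are comparable.

## 5 Conclusion

Uniform stability can be imposed on any bounded algorithm by an unbiased resampling of its input, at the rate previously associated with strongly convex regularization. The rate $\sqrt d/(n\varepsilon)$ then has a general explanation: it is the effect of $d/\varepsilon^2$ fair coin flips on an average of $n$ terms.

The price of this generality is computation. Our resampling rule solves a control problem over exponentially many resamples, so it does not replace the near-linear time methods of [1] where those apply. We do not know whether polynomially many calls to the base algorithm suffice, or whether the logarithm in Theorem 1 is necessary.

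## Appendix A: Differentially Private Estimation with Arbitrary Algorithms

### A.1 Supporting Lemmas

*Proof of Lemma 2.* Write $X_\phi=\sum_\xi(W-S)(\xi)\phi(\xi)$. If $|\phi|\le b$ on the points of $S$, a supermartingale argument gives $\mathbb E\exp(\lambda X_\phi-\lambda^2b^2N/2)\le1$ for every $\lambda>0$. For a family of at most $e^H$ such functions, Jensen's inequality gives $\lambda\,\mathbb E\max X_\phi\le H+\lambda^2b^2\tau/2$. Optimizing $\lambda$,
$$\mathbb E\max X_\phi\le b\sqrt{2H\tau}. \tag{2}$$

Let $\mathrm{fat}(u)$ be the fat-shattering dimension of $\mathcal F$ at margin $u$. A set shattered at margin $u$ has Rademacher average at least $u$, so $\mathrm{fat}(u)\le v/u^2$. By [20], for $u\le B$, the class has a sup-norm $u$-cover on any $m$ points whose log-cardinality is at most $C(1+\mathrm{fat}(u/4))\log^2(2mB/u)$.

Put $u_j=2^{-j}B$ for $0\le j\le J=\lceil\log_2m\rceil$. At scale $u_j$, the cover of the points of $S$ has log-cardinality at most $H_j=C(1+v/u_j^2)\log^2(2m)$. Let $\phi_j$ approximate $\phi$ in this cover, with $\phi_0=0$.

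The differences $\phi_j-\phi_{j-1}$ are bounded by $3u_j$, and there are at most $e^{2H_j}$ of them. By (2), level $j$ contributes at most $C(u_j+\sqrt v)\log(2m)\sqrt\tau$. The remainder $\phi-\phi_J$ contributes at most $u_J\,\mathbb E\sum_\xi(W+S)(\xi)\le2B$. Summing over the levels proves the lemma. ∎

We next set up the game. Fix $c>0$ and a Hilbert space $\mathcal H$. A *state* is a pair $z=(w,\theta)\in\mathcal W\times\mathcal H$. There are two kinds of *moves*, each driven by a fresh fair coin.

- The move $\xi\in\Xi$ has price $p(\xi)=c$. It sends $w$ to $w\pm e_\xi$ if $w(\xi)\ge1$, and does nothing otherwise.
- The move $h\in\mathcal H$ has price $p(h)=\|h\|^2$. It sends $\theta$ to $\theta\pm h$.

For a move $a$ and a function $u$ on states, let $\Pi_au(z)$ be the expected value of $u$ after making the move $a$ from $z$. The operators $\Pi_a$ are linear, preserve order and preserve constants. They also *commute*: two distinct moves either act on different coordinates of the state, or are both translations of $\theta$.

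A *plan* is a finite binary tree, possibly empty, that prescribes the next move as a function of the earlier coins. A plan can be run from any state $z$. Write $z'$ for its final state and $p$ for its total price. Given a function $u$, define
$$U(z)=\sup_{\text{plans}}\mathbb E[u(z')-p],\qquad V(z)=\inf_{\text{plans}}\mathbb E[U(z')+p]. \tag{3}$$

**Lemma 4.** If $U$ and $V$ are finite everywhere, then $|\Pi_aV-V|\le p(a)$ for every move $a$.

*Proof.* Making the move $a$ and then following near-optimal plans shows that
$$\Pi_aU\le U+p(a),\qquad\Pi_aV\ge V-p(a).$$
The empty plan shows that $V\le U$. It remains to prove $\Pi_aV\le V+p(a)$.

Set $V'=\Pi_aV-p(a)$. Then $V'\le\Pi_aU-p(a)\le U$. For every move $b$, commutativity gives
$$\Pi_bV'=\Pi_a\Pi_bV-p(a)\ge\Pi_aV-p(b)-p(a)=V'-p(b).$$
By induction on the depth of the tree, every plan run from $z$ satisfies
$$V'(z)\le\mathbb E[V'(z')+p]\le\mathbb E[U(z')+p].$$
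Taking the infimum over plans gives $V'\le V$, as required. ∎

### A.2 Uniform Stability for Arbitrary Algorithms

*Proof of Theorem 1.* After translating and rescaling, we may assume $\|\mathcal A\|\le1$. Set $c=3/\tau$ and $u(w,\theta)=\langle\theta,\mathcal A(w)\rangle$. Define $U$ and $V$ by (3).

**Step 1: the value is finite and smooth in $\theta$.** For a plan, let $q$ be the expected total price of its $h$-moves. Their increments are orthogonal, so $\mathbb E\|\theta'-\theta\|^2=q$. Since $|u|\le\|\theta\|$ and $\sqrt q-q\le1/4$,
$$-\|\theta\|\le U\le\|\theta\|+\tfrac14,\qquad-\|\theta\|-\tfrac14\le V\le U. \tag{4}$$
Shifting the initial $\theta$ shifts the final $\theta$ of any plan by the same vector. Hence $U$ and $V$ are 1-Lipschitz in $\theta$.

By Lemma 4 for the $h$-moves, $V(w,\cdot)+\|\cdot\|^2$ is midpoint convex and $V(w,\cdot)-\|\cdot\|^2$ is midpoint concave. Both are continuous, so they are convex and concave respectively. Let $g_1$ be a subgradient of the first at $0$, and $g_2$ a supergradient of the second at $0$. Then for all $h$,
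$$\langle g_1,h\rangle-\|h\|^2\le V(w,h)-V(w,0)\le\langle g_2,h\rangle+\|h\|^2 .$$
Letting $h\to0$ in every direction forces $g_1=g_2$. Call this vector $M(w)$. We have $\|M(w)\|\le1$ and
$$|V(w,h)-V(w,0)-\langle M(w),h\rangle|\le\|h\|^2. \tag{5}$$

**Step 2: $M$ is stable.** Fix $w$, $\xi$ and an integer $j\ge1$. Define
$$Q(\theta)=V(w+2je_\xi,\theta)-2V(w+je_\xi,\theta)+V(w,\theta),$$
$$g=M(w+2je_\xi)-2M(w+je_\xi)+M(w).$$
The quantity $Q(\theta)$ is the sum, over $1\le i\le2j-1$, of $j-|i-j|$ times the unit second difference of $V$ centered at $w+ie_\xi$. These weights sum to $j^2$. Each center contains $\xi$, so Lemma 4 bounds each second difference by $2c$. Therefore $|Q(\theta)|\le2cj^2$ for all $\theta$.

Combining this with (5), for every $h$,
$$\langle g,h\rangle\le Q(h)-Q(0)+4\|h\|^2\le4cj^2+4\|h\|^2 .$$
Taking $h$ of length $j\sqrt c$ in the direction of $g$ yields
$$\|g\|\le8j\sqrt c. \tag{6}$$

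Now let $a_l=2^{-l}\big(M(w+2^le_\xi)-M(w)\big)$. The difference $a_{l+1}-a_l$ equals $2^{-l-1}g$, where $g$ is taken with $j=2^l$. By (6), its norm is at most $4\sqrt c$. Also $\|a_J\|\le2^{1-J}$. With $J=\lceil\frac12\log_2\tau\rceil$,
$$\|M(w+e_\xi)-M(w)\|=\|a_0\|\le4J\sqrt c+2^{1-J}\le\frac{3.5\log_2\tau+9}{\sqrt\tau}. \tag{7}$$

**Step 3: $M(w)$ is a limit of resampled averages.** Let $\mathcal K$ be the set of vectors $\mathbb E\mathcal A(W)$, where $W$ ranges over fair resamplings of $w$ with budget $\tau$. This set is convex, because resamplings can be mixed. We show that $M(w)$ lies in its closure.

Fix a unit vector $e$ and a number $0<\lambda\le1/20$. Choose a first plan that is $\lambda^2$-optimal for $V(w,0)$. Denote its final state by $(W_1,\Theta_1)$ and its price by $p_1$. At each of its leaves, choose a second plan that is $\lambda^2$-optimal for $U(W_1,\Theta_1+\lambda e)$. Denote its final state by $(W_2,\Theta_2+\lambda e)$ and its price by $p_2$.

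The first plan can also be run from $(w,\lambda e)$, and the second from $(W_1,\Theta_1)$. Therefore
$$\begin{aligned}
V(w,\lambda e)&\le\mathbb E[U(W_1,\Theta_1+\lambda e)+p_1]\\
&\le\mathbb E[\langle\Theta_2+\lambda e,\mathcal A(W_2)\rangle-p_2+p_1]+\lambda^2\\
&\le\lambda\langle e,\mathbb E\mathcal A(W_2)\rangle+\mathbb E[U(W_1,\Theta_1)+p_1]+\lambda^2\\
&\le\lambda\langle e,\mathbb E\mathcal A(W_2)\rangle+V(w,0)+2\lambda^2 .
\end{aligned}$$
Together with (5), this gives
$$\langle e,M(w)\rangle\le\langle e,\mathbb E\mathcal A(W_2)\rangle+3\lambda. \tag{8}$$

The multiset $W_2$ is a fair resampling of $w$, with the coins of the $h$-moves serving as independent randomness. We check its budget. Write $\mathbb Ep_i=cN_i+q_i$, where $N_i$ is the expected number of $\xi$-moves in the $i$-th plan.

By (4) and near-optimality of the first plan,
$$cN_1+q_1\le V(w,0)+\lambda^2+\mathbb E\|\Theta_1\|\le\tfrac14+\lambda^2+\sqrt{q_1}.$$
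By (4) and near-optimality of the second plan,
$$cN_2+q_2\le\mathbb E\|\Theta_2+\lambda e\|+\mathbb E\|\Theta_1+\lambda e\|+\lambda^2\le2\sqrt{q_1}+\sqrt{q_2}+2\lambda+\lambda^2 .$$
Add these inequalities, and use $3\sqrt{q_1}-q_1\le9/4$ and $\sqrt{q_2}-q_2\le1/4$. We obtain
$$c(N_1+N_2)\le\tfrac{11}4+2\lambda+2\lambda^2\le3 .$$
So $W_2$ has budget $\tau$, and $\mathbb E\mathcal A(W_2)\in\mathcal K$.

Letting $\lambda\to0$ in (8) shows that $\langle e,M(w)\rangle\le\sup_{x\in\mathcal K}\langle e,x\rangle$ for every unit vector $e$. By separation, $M(w)$ lies in the closure of $\mathcal K$.

**Step 4: conclusion.** By Step 3, for each $S$ we can choose a fair resampling $W_S$ with budget $\tau$ and $\|\mathbb E\mathcal A(W_S)-M(S)\|\le1/\sqrt\tau$. Neighboring datasets have the form $w+e_\xi$ and $w+e_{\xi'}$. Applying (7) twice, the sensitivity of $\bar{\mathcal A}$ is at most
$$\frac{7\log_2\tau+18+2}{\sqrt\tau}\le\Delta_\tau .\qquad∎$$

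## Appendix B: Differentially Private Stochastic Minimax Optimization

### B.1 Supporting Lemmas

*Proof of Lemma 3.* Let $g(\xi)$ be a subgradient of $\varphi(\cdot;\xi)$ at $\bar z$ with norm at most $L$. Put $g_W=\frac1m\sum_\xi W(\xi)g(\xi)$. By Lemma 1 and the independence of the samples,
$$\mathbb E\|g_W-\mathbb Eg_W\|^2\le\frac{L^2}m+\frac{L^2\tau}{m^2}=L^2s^2 .$$
Since the multiplicities $W(\xi)$ are nonnegative,
$$\frac1m\sum_\xi W(\xi)\varphi(Z;\xi)\ge\frac1m\sum_\xi W(\xi)\varphi(\bar z;\xi)+\langle g_W,Z-\bar z\rangle .$$
The first term on the right has mean $\mathbb E_\xi\varphi(\bar z;\xi)$. Let $\zeta^2=\mathbb E\|Z-\bar z\|^2$, which is at most $r^2$. The second term has mean
$$\mathbb E\langle g_W-\mathbb Eg_W,Z-\bar z\rangle\ge-Ls\zeta .$$
Strong convexity gives $\mathbb E\psi(Z)\ge\psi(\bar z)+\mu\zeta^2/2$. The total loss is thus at most $Ls\zeta-\mu\zeta^2/2$, which is bounded by both $Lrs$ and $L^2s^2/(2\mu)$. ∎

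### B.2 A General Guarantee

*Proof of Theorem 4.* Given the earlier phases, $\bar{\mathcal A}_k$ has sensitivity at most $r_k\Delta_\tau$. Each phase is therefore $(\varepsilon,\delta)$-DP. The blocks are disjoint, so the whole algorithm is $(\varepsilon,\delta)$-DP.

Let $\Lambda$ denote the bracket in (1). Then $\tau=O(\Lambda^2\log^2\Lambda)=\tilde O(m+d\log(1/\delta)/\varepsilon^2)$, which gives $s=\tilde O(\alpha_d)$.

Condition on the first $k-1$ phases, and let $W$ be the resampling of $S_k$ used in phase $k$. Define
$$\bar x_k=\mathbb E\,\bar{\mathcal A}_k(S_k)=\mathbb E\,\mathcal A_k(W),\qquad\eta_k=\min\Big\{Lr_ks,\frac{L^2s^2}{2\mu_x}\Big\},$$
where the expectations include the fresh block $S_k$. For every $y\in\mathcal Y$ and $x\in\mathcal X_k$, we use Lemma 3, the guarantee of the solver and the definition of $\omega$, in that order:
$$F(\bar x_k,y)\le\mathbb E F_W(\mathcal A_k(W),y)+\eta_k\le\mathbb E\Phi_W(x)+\gamma+\eta_k\le\Phi(x)+\omega+\gamma+\eta_k .$$
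Taking the supremum over $y$,
$$\Phi(\bar x_k)\le\inf_{\mathcal X_k}\Phi+\omega+\gamma+\eta_k. \tag{9}$$

The Doob martingale of $\bar{\mathcal A}_k(S_k)$ has $m$ orthogonal increments, each of norm at most $r_k\Delta_\tau$. Hence $\mathbb E\|\bar{\mathcal A}_k(S_k)-\bar x_k\|\le\sqrt m\,r_k\Delta_\tau$. By McDiarmid's inequality and Gaussian concentration, each of the bounds
$$\|\bar{\mathcal A}_k(S_k)-\bar x_k\|\le\sqrt m\,(1+\sqrt t)\,r_k\Delta_\tau,\qquad\|Z_k\|\le\nu\big(\sqrt d+\sqrt{2t}\big)r_k\Delta_\tau$$
fails with probability at most $e^{-t}$. With probability at least $1-\beta$, they hold in all phases.

On this event, (1) gives $\|x_k-\bar x_k\|\le r_k/2$. So $\bar x_k\in\mathcal X_{k+1}$ for $k<K$, and $\|x_K-\bar x_K\|\le2^{-K}D\le D/n^2$. Since $\mathcal X_1=\mathcal X$, iterating (9) gives
$$\Phi(x_K)\le\inf_{\mathcal X}\Phi+K(\omega+\gamma)+\sum_{k=1}^K\eta_k+\frac{L_0D}{n^2}.$$
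Finally, $\sum_kr_k\le2D$ bounds the sum of the $\eta_k$ as claimed. ∎

### B.3 Near-Optimal Rates for Arbitrary Adversaries

*Proof of Theorem 6.* We reduce to mean estimation and apply a fingerprinting argument [21] in the score form of [22].

**The instance.** Let $a=\sqrt d/(40n\varepsilon)$, so that $1/(40n)\le a\le1/(40\sqrt k)$. Take $\mathcal X=[-a,a]^d$ and $\Xi=\{\pm1\}^d$. Let $\mathcal Y$ consist of the vectors with exactly $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Set $B=1+\sqrt{2\ln(16000n)}$, and let $\mathrm{clip}_B$ denote projection onto $[-B,B]$. Define
$$G(x,y)=\langle y,x\rangle,\qquad f(x,y;\xi)=-\mathrm{clip}_B\langle y,\xi\rangle .$$
The distribution $P$ has independent coordinates and mean $\vartheta\in\mathcal X$.

We have $|\langle y,\vartheta\rangle|\le1$. By Hoeffding's inequality, clipping changes $\mathbb E\langle y,\xi\rangle$ by at most $2e^{-(B-1)^2/2}=1/(8000n)\le a/200$. Moreover, $\max_y\langle y,x-\vartheta\rangle\ge\sqrt k\,\|x-\vartheta\|_1/d$. Therefore
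$$\Phi(x)-\Phi(\vartheta)\ge\frac{\sqrt k}{d}\|x-\vartheta\|_1-\frac a{100}. \tag{10}$$

**Accuracy forces correlation.** Draw the coordinates of $\vartheta$ independently from the density $a^{-1}\cos^2(\pi u/(2a))$ on $[-a,a]$. Its Fisher information is $\pi^2/a^2$. Let $\hat x\in\mathcal X$ be the private output, and put $R^2=\mathbb E\|\hat x-\vartheta\|^2/d$.

The score of sample $i$ is the vector $\chi_i$ with coordinates $\xi_{ij}/(1+\vartheta_j\xi_{ij})$. Given $\vartheta$, these coordinates are independent and centered, with variance at most $4/3$ and absolute value at most $2$. Let $T_i=\langle\hat x-\vartheta,\chi_i\rangle$. Differentiating the likelihood, integrating by parts in each $\vartheta_j$, and applying Cauchy–Schwarz gives
$$\sum_i\mathbb ET_i=\sum_j\mathbb E\,\frac{\partial}{\partial\vartheta_j}\mathbb E[\hat x_j\mid\vartheta]\ge d\Big(1-\frac{\pi R}a\Big). \tag{11}$$

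**Privacy limits correlation.** Define $T_i'$ like $T_i$, with the same $\chi_i$, but with $\hat x$ computed after replacing sample $i$ by an independent copy. Then $\mathbb ET_i'=0$ and $\mathbb E|T_i'|\le(16a^2d/3)^{1/2}$. Both $|T_i|$ and $|T_i'|$ are at most $4ad$. Applying the definition of privacy to the positive and negative parts,
$$\mathbb ET_i\le(e^\varepsilon-1)\,\mathbb E|T_i'|+8\delta ad\le4\varepsilon a\sqrt d+8\delta ad .$$
Since $n\delta\le1$ and $a\le1/40$, summing over $i$ gives $\sum_i\mathbb ET_i\le d/10+d/5$.

Comparing with (11) yields $R\ge a/5$. Every coordinate error is at most $2a$, so
$$\frac1d\,\mathbb E\|\hat x-\vartheta\|_1\ge\frac{R^2}{2a}\ge\frac a{50}.$$
By (10), the expected primal risk, averaged over $\vartheta$, is at least $\sqrt k\,a/100=\sqrt{kd}/(4000\,n\varepsilon)$. The same bound therefore holds for some fixed $\vartheta$. ∎
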